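# How Much Can Activation Patching See Through a Softmax? Score Degree and the Limits of Single-Site Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-site activation patching changes one component of a network and lets the rest recompute. Kadu, Kalyanasundaram and Krishnan proved that, through a two-key softmax, this experiment misses no polynomial interaction. How well does it see them? We answer this as the polynomial degree $d$ grows, for one upstream site that directly feeds $k-1$ sites of one attention layer, with one coordinate per site. Let $\Lambda_d$ be the largest factor by which a polynomial can be more visible, in mean square, under joint than under single-site patching. We prove

$$\log\Lambda_d\sim\frac{2(k-1)}{\rho\,k!}\,d^k\log d$$

for almost all weights, and we prove the lower bound for all weights. The integer $\rho$ is the total degree of the attention scores along the patched paths. For $q$ donors in general position, and heads of dimension at least $q+2$ with query biases, it starts at $q$, doubles under normalisation, and doubles again if the patched token attends to itself. The numbers of heads and keys do not enter the leading term. We also determine the whole spectrum of visibility ratios: on a logarithmic scale it approaches a straight line. On the two-key slice itself, $\log\Lambda_d\sim d^2\log d$ holds for every nonconstant edge. For two sites, the same laws govern the worst-case prediction of the four-point transport contrast.

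## 1 Introduction

Activation patching replaces the output of a component, a *site*, and records the change in a readout. Circuit explanations combine many such measurements (Wang et al., 2022). Suppose that two candidate mechanisms fit every single-site measurement to many decimal places. Could they still disagree by a whole logit when two heads are patched together?

Kadu et al. (2026) settled the exact version of this question on idealised edges. Nonzero polynomials that vanish on all single-site states first appear at degree 2 on an affine edge and at degree 5 on a normalisation edge. On a two-key softmax edge they never appear. For trained models, those authors measured the ratio $r(h)$ of the mean square of a hypothesis difference $h$ under joint patching to its mean square under single-site patching. Their softmax lemma shows that this ratio is finite, but gives no bound on it. This paper determines how far that lemma can be strengthened.

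**Contributions.** The layer and the number of donors are fixed throughout, and $d\to\infty$.

1. A lower bound on the whole spectrum of ratios, for all weights of a layer whose scores and values are rational along the patched paths. This includes a multi-head block with exact LayerNorm that reads the upstream site directly (§2, §3).
2. A matching upper bound, with the same leading constant, for almost all weights, under a condition that the score degree is attained (§3).
3. The same upper bound with no exceptional weights for a nonconstant edge with two sites, one donor, constant values and affine scores with commensurable slopes (§3).
4. The corresponding bounds for predicting the two-site transport contrast (§4).

A small example shows the mechanism. A head with scores $\pm a$ and values $\pm1$ outputs $b=\tanh a$. With clean state $(0,0)$, single-site patching reaches this curve and the line $a=0$. Lambert's continued fraction for $\tanh$ suggests the quartic

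$$h(a,b)=a\bigl((15+6a^2)\,b-15a-a^3\bigr).$$

It is zero on the line and equals $-a^8/105+O(a^{10})$ on the curve. At the single-site state $(1,\tanh1)$ it is about $-0.0065$. At the joint state $(1,-\tanh1)$ it is about $-32$. Higher orders of contact give our lower bound. The main work is to show that, for almost all weights, no other construction does better to leading order.

**Related work.** The number $\Lambda_d$ is a squared, mean-square version of the Bernstein–Walsh constant of a curve, which compares the size of a polynomial on a polydisc with its size on the curve. Coman and Poletsky (2003) proved that the logarithm of this constant is $\frac12d^2\log d+O(d^2)$ for $(z,e^z)$. Sharp leading terms are also known for curves $(e^{\lambda_1z},\dots,e^{\lambda_kz})$ with Diophantine exponents (Coman and Poletsky, 2010; Kadyrov and Lawrence, 2014). On these curves each monomial becomes a single term $z^ie^{\mu z}$, whose coefficient can be recovered with differential operators. Softmax outputs lack this structure.

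Beyond such curves, the results we know give only orders of growth (Brudnyi, 2008, 2016). For entire functions of finite positive order $\rho$, Coman and Poletsky (2007, Theorem 5.4) bound the coefficient of $d^2\log d$ along a subsequence. Their lower bound is $1/(2\rho+1)$ and their upper bound exceeds $e^{300}$. For exponential polynomials they obtain the order $d^2\log d$ at all large degrees. Corollary 6 gives the exact coefficient for almost every real exponential polynomial.

Our lower bound adapts the Schwarz-lemma argument of Coman and Poletsky. Our upper bound uses an interpolation determinant, in the tradition of Bombieri and Pila (1989), and the standard combination of a Remez inequality with the Borel–Cantelli lemma. Placing many multiples of one function in a determinant is an idea from the Wronskian arguments of Osgood (1985) and Steinmetz (1986). In interpretability, Vaidyanathan et al. (2026) analyse interaction terms inside patching effects, and Kuskova et al. (2026) relate the identifiability of interactions to the support of the data.

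## 2 What patching reaches through an attention layer

We use the framework of Kadu et al. An upstream site $A$ feeds sites $B_1,\dots,B_m$ of one layer, and $k=m+1\ge2$. The chart is $(a,b_1,\dots,b_m)$. Moving $A$ towards donor $c\in\{1,\dots,q\}$ gives a *sweep*, parametrised by a compact interval $I_c$. Let $I$ be the disjoint union of these intervals. The *recompute arm* is

$$\gamma(s)=(a(s),b_1(s),\dots,b_m(s)),\qquad s\in I.$$

Patching a site $B_j$ traces a line segment, its *pinned arm*.

The single-site energy $E_S(h)$ is $\int_I|h\circ\gamma|^2d\mu$ plus the integral of $|h|^2$ against a finite measure on finitely many line segments. We assume that $\mu$ has a density bounded above and away from zero. The segments may include a clamped arm, on which $A$ moves and the other sites stay clean. The joint energy $E_J(h)$ is the mean square of $h$ on a box with nonempty interior.

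**Definition 1 (Profile).** Let $\mathcal P_{\le d}$ be the polynomials of total degree at most $d$, and let $N=\binom{d+k}{k}$ be its dimension. The *profile* $r_1\le\dots\le r_N\le\infty$ consists of the reciprocals of the eigenvalues of $E_S$ relative to $E_J$ on $\mathcal P_{\le d}$. Its top entry is

$$\Lambda_d=r_N=\sup_{h\ne0}E_J(h)/E_S(h).$$

The blind space is zero exactly when $\Lambda_d$ is finite.

A *head* $H$ is a finite set of at least two keys. Each key $l$ has a score $p_l$ and a value $v_l$, both functions on $I$. Site $B_j$ sums its own nonempty family $\mathcal H_j$ of heads:

$$b_j=\sum_{H\in\mathcal H_j}\frac{\sum_{l\in H}v_le^{p_l}}{\sum_{l\in H}e^{p_l}}.\tag{1}$$

The *weights* are the choices $p_l\in\mathcal S_l$ and $v_l\in\mathcal V_l$. Here $\mathcal S_l$ and $\mathcal V_l$ are fixed finite-dimensional real spaces of functions, each containing the constants. "Almost all" refers to Lebesgue measure on their product.

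**Definition 2 (Score degree).** The layer has *score degree at most* $\rho$ if (L1) holds. It has *score degree* $\rho$ if (L2) also holds.

- **(L1)** On each $I_c$, the function $a$ and all values are rational, with no pole in $I_c$. There are an integer $\rho_c\ge1$ and a polynomial $w_c$ of degree at most $\rho_c$, with no zero in $I_c$, such that every score on $I_c$ has the form $u/w_c$ with $\deg u\le\rho_c$. Also $\rho=\sum_c\rho_c$.
- **(L2)** Some function $p^*$ lies in $\mathcal S_l$ for at least one key of every site and has $\rho$ simple zeros $s_1,\dots,s_\rho$ interior to $I$. At these points $a$ takes distinct values and $a'\neq0$.

These conditions cover a standard attention block. Patch the last token, so that its residual stream on sweep $c$ is $y=y_0+\alpha y_c$. The coefficient $\alpha$ ranges over a compact interval with $0$ in its interior, and $a=a_0+\alpha a_c$ with $a_c\ne0$. The block reads either $\hat y=y$ or the normalised vector $\hat y=y/\sqrt{\|y\|^2+\epsilon}$. For LayerNorm all vectors are centred first.

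The last token's query, key and value are affine functions of $\hat y$, with biases. The cached keys and values of earlier tokens are constant, and we count them among the weights.

**Proposition 3 (Score degree of an attention block).** *Suppose that $y_0,\dots,y_q$ are linearly independent and every head has dimension at least $q+2$. Then the block has the following score degree.*

| | cached keys only | token also attends to itself |
|---|---|---|
| no normalisation | $q$ | $2q$ |
| RMSNorm or LayerNorm | $2q$ | $4q$ |

*Any property that holds for almost all scores and values holds for almost all weights of the block.*

## 3 The score degree decides how weak the evidence becomes

This section shows that the logarithmic profile is asymptotically a straight line whose slope depends only on $k$, $\rho$ and $d$. Constants $C$ may depend on the layer, its weights and the two designs. They never depend on $d$ or $j$. Proofs are in Appendix B.

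**Theorem 4 (Linear-profile theorem).** *Put $\kappa=(k-1)/\rho$.*

*(i) If the score degree is at most $\rho$, then for all weights, all $d\ge2$ and all $1\le j\le N$,*

$$\log r_j\ge2\kappa j\log d-CN.$$

*(ii) If the score degree is $\rho$, then for almost all weights, all large $d$ and all $1\le j\le N$,*

$$\log r_j\le2\kappa j\log d+C\delta_dN\log d,\qquad \delta_d=\Bigl(\frac{\log\log d}{\log d}\Bigr)^{1/(k+1)}.$$

*For these weights, $\log\Lambda_d\sim\dfrac{2(k-1)}{\rho\,k!}\,d^k\log d$.*

For example, two sites joined by a normalised block with self-attention, as in Proposition 3, have $\log\Lambda_d\sim d^2\log d/(4q)$ for almost all weights.

The theorem also says how much precision it takes to use a zero blind space. Call a direction *resolved at precision* $\varepsilon$ if its ratio is at most $\varepsilon^{-2}$. By (i), $o(N\log d)$ bits resolve only a vanishing share of the class. When (ii) holds as well, resolving a fixed share $\phi\in(0,1]$ takes $(1+o(1))\,\phi\kappa N\log_2d$ bits.

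For a single edge with commensurable slopes, the exceptional set can be removed.

**Theorem 5 (Commensurable slopes).** *Let $k=2$, $q=1$ and $a(s)=s$. Suppose that all values are constant and all scores are affine in $a$, with slopes that are integer multiples of one number $g>0$. If $b=b_1$ is nonconstant, both bounds of Theorem 4 hold with $\rho=1$. In particular, $\log\Lambda_d\sim d^2\log d$.*

This includes every nonconstant two-key softmax slice of Kadu et al. It also allows any number of heads and keys with rational slopes.

Removing the denominators in (1) gives a result in the setting of Coman and Poletsky. For an entire function $f$, let $M_d(f)$ be the supremum of $|P|$ on the unit bidisc, over complex polynomials $P$ of degree at most $d$ with $|P(z,f(z))|\le1$ for $|z|\le1$.

**Corollary 6 (Exponential polynomials).** *Fix integers $n,\rho\ge1$ and $n'\ge0$. Let $f=\sum_{l=1}^nv_le^{p_l}$, where $v_l$ and $p_l$ are real polynomials of degrees at most $n'$ and $\rho$. For almost all choices of coefficients,*

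$$\log M_d(f)\sim\frac{d^2\log d}{2\rho}.$$

**Remark 7 (Exceptional weights exist).** Part (ii) of Theorem 4 cannot hold for all weights. Take three sites, one donor, constant values and affine scores with rational slopes, with no clamped arm. Both $b_1$ and $b_2$ are rational functions of one exponential $e^{ga}$, so they satisfy a nonzero polynomial relation $P(b_1,b_2)=0$. Then $(a-a_0)P$ is exactly blind, where $a_0$ is the clean value of $a$. Such weights are dense in this family.

**Remark 8 (Depth can remove at most the logarithm).** Consider any network whose single-site states lie on finitely many compact real-analytic arcs. Cut the arcs into $n_0$ pieces, each parametrised on $[-1,1]$ by a map holomorphic near $|s|\le2$. Some $h\neq0$ vanishes to order $t=\lfloor(N-1)/n_0\rfloor$ at the centre of every piece. The Schwarz lemma and (2) below give $E_S(h)\le e^{Cd}4^{-t}E_J(h)$. By this classical argument, $\log\Lambda_d\ge d^k/C$ for large $d$.

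## 4 Can single-site evidence predict the transport contrast?

A weakly constrained polynomial might be irrelevant to whether a head's effect carries over. We show that the weakest directions do bear on that question. Let $k=2$, with clean state $(a_0,b_0)$. The transport contrast of Kadu et al. is

$$(T_Ch)(a,b)=h(a,b)-h(a,b_0)-h(a_0,b)+h(a_0,b_0).$$

Define its worst-case amplification by

$$\Theta_d=\sup\{E_J(T_Ch):h\in\mathcal P_{\le d},\ E_S(h)\le1\}.$$

**Corollary 9 (Transport).** *If the score degree is at most $\rho$, then $\log\Theta_d\ge\rho^{-1}d^2\log d-Cd^2$ for all weights and all $d\ge2$. Whenever the bound of Theorem 4(ii) also holds, $\log\Theta_d\sim\rho^{-1}d^2\log d$.*

**Implications.** Two mechanisms can have contrasts that differ by one logit in root mean square, while their single-site predictions differ by only $\exp(-(1-o(1))\,d^2\log d/(2\rho))$. Adding the clamped arm does not change this. With Gaussian readout noise of fixed variance, the Kullback–Leibler divergence from one randomly drawn single-site readout is proportional to $E_S(h)$. Separating the two mechanisms therefore takes at least $\exp((1-o(1))\,d^2\log d/\rho)$ such readouts.

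## 5 Consequences for the design of patching experiments

In the setting of Proposition 3, the leading exponent is inversely proportional to the number of donors. Extra donors therefore help, although no fixed number of them changes the order $d^k\log d$. Lengthening the sweeps by a fixed amount, or reweighting them by bounded factors, leaves the leading term unchanged. Executing the joint corners, as Kadu et al. recommend, avoids the amplification.

**Scope and limitations.** The results are asymptotic in $d$ and concern the worst case over the class. They give no numerical prediction for the cubic class or for a particular trained model. The sharp constant concerns a direct edge into one attention layer; for intervening nonlinear blocks we have only Remark 8.

The gated slice $b=wa/(1+e^{-ga})$ of Kadu et al. is a two-key head with values $wa$ and $0$, so Theorem 4(i) applies to it with $\rho=1$. It lies in a null set of weights and is not covered by Theorem 5. We have not proved the matching upper bound for that slice.

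**Conclusion.** A softmax can remove exact blindness and still leave almost every direction of a large polynomial class nearly invisible. For one attention layer with typical weights, the score degree determines that loss to leading order.

## Appendix A: Status of the claims

| claim | status | where |
|---|---|---|
| Lower bound on the profile | proved for all weights under (L1) | Theorem 4(i) |
| Matching upper bound | proved for almost all weights under (L1), (L2) | Theorem 4(ii) |
| Both bounds for one nonconstant edge with commensurable slopes | proved | Theorem 5 |
| Matching upper bound for all weights of all layers | false | Remark 7 |
| Matching upper bound on the bias-free gated slice | not proved | §5 |

## Appendix B: Proofs

We allow complex coefficients, which does not change the profile. Write $\|h\|$ for the Euclidean norm of the coefficients of $h$. We use five classical facts.

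- **(F1) Bernstein–Walsh.** A polynomial of degree at most $n$ that is bounded by 1 on $[-1,1]$ is bounded by $(y+\sqrt{1+y^2})^n\le e^{ny}$ on $|\tau|\le y$. In a fixed number of variables, its supremum on a fixed bounded complex set is therefore at most $C^n$ times its supremum on a fixed real box.
- **(F2) Nikolskii.** On an interval, the supremum of a polynomial of degree less than $n$ is at most $n$ times its root mean square.
- **(F3) Gelfond–Mahler** (Mahler, 1962). In $k$ variables, $\|f\|\,\|g\|\le e^{C_k\deg(fg)}\|fg\|$.
- **(F4) Remez** (Brudnyi and Ganzburg, 1973). Let $K\subset\mathbb R^M$ be a convex body and let $E\subset K$ have positive measure. A real polynomial $P$ of degree at most $n$ satisfies $\sup_K|P|\le(4M|K|/|E|)^n\sup_E|P|$.
- **(F5) Confluent Vandermonde.** Consider the matrix with entries $\binom ti\mu_\beta^{t-i}$, rows $0\le t<\sum_\beta n_\beta$, and columns $(\beta,i)$ with $0\le i<n_\beta$. Its determinant is $\pm\prod(\mu_\beta-\mu_{\beta'})^{n_\beta n_{\beta'}}$, over unordered pairs of distinct indices.

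By (F1), (F2) and Cauchy's inequality,

$$e^{-Cd}\|h\|^2\le E_J(h)\le e^{Cd}\|h\|^2\qquad(h\in\mathcal P_{\le d}).\tag{2}$$

Let $Th=h\circ\gamma\in L^2(I,\mu)$, and let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $T$ on $(\mathcal P_{\le d},\|\cdot\|)$. The segments add to $\|Th\|^2$ a nonnegative form of rank $p\le Cd$. The min–max principle gives

$$r_j\le e^{Cd}\sigma_j^{-2},\qquad r_j\ge e^{-Cd}\sigma_{j-p}^{-2}\ \ (j>p),\qquad r_1\ge e^{-Cd}.\tag{3}$$

Since $d\log d=O(N)$, it suffices to estimate the $\sigma_j$. We first bound each one from above. We then show that their product is nearly as large as those bounds allow. Finally we show that one much smaller singular value would force many at a slightly higher degree, which the product bound forbids.

Throughout, $Z=\prod_H\sum_{l\in H}e^{p_l}$ is the product of all denominators in (1).

### B.1 Many polynomials are small on the arm

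**Lemma 10.** *Under (L1), $\log\sigma_j\le-\kappa j\log d+CN$.*

*Proof.* Work on one sweep $I_c$. Fix $s_0\in I_c$ and put $\psi=(s-s_0)^{\rho_c}/w_c$, a rational function on the Riemann sphere whose only zero is $s_0$. Every polynomial $u$ of degree at most $\rho_c$ satisfies $|u|\le C(|w_c|+|s-s_0|^{\rho_c})$. Hence $|p_l|\le C(1+|\psi|)$ for every score.

Choose a rational function $\chi$, with no zero on $I_c$, such that $\chi$, $\chi a$ and all $\chi v_l$ have poles only at poles of $\psi$. A product of Möbius functions does this, each with its zero at an unwanted pole and its pole at a pole of $\psi$. The functions $\chi Z$, $\chi Za$ and $\chi Zb_1,\dots,\chi Zb_m$ are then holomorphic wherever $\psi$ is finite, and bounded there by $e^{C(1+|\psi|)}$.

Put $R=R_0d^{k-1}$, where $R_0>\max(1,\sup_{I_c}|\psi|)$ is fixed. The function $F=(\chi Z)^d\,h\circ\gamma$ is a homogeneous polynomial of degree $d$ in the functions just listed, with the coefficients of $h$. On $\{|\psi|\le R\}$ it therefore satisfies

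$$|F|\le e^{CdR}\|h\|\le e^{CN}\|h\|.$$

Let $t=\lfloor(j-1)/\rho\rfloor$, and require $F$ to vanish to order $\rho_ct$ at $s_0$. Then $F/\psi^t$ is holomorphic on $\{|\psi|\le R\}$. The maximum principle gives

$$|F|\le d^{-(k-1)t}e^{CN}\|h\|\qquad\text{on }\{|\psi|\le R_0\}\supset I_c.\tag{4}$$

The function $\chi Z$ is bounded away from zero on $I_c$, so $h\circ\gamma$ obeys a bound of the same form there. Over all sweeps we have imposed at most $\rho t\le j-1$ linear conditions. The min–max principle and $t\ge j/\rho-1$ finish the proof. $\square$

Lemma 10 and (3) prove Theorem 4(i).

### B.2 A determinant that is large for almost all weights

Assume (L2). For $\beta\in\mathbb Z_{\ge0}^m$ with $|\beta|\le d$, put

$$n_\beta=\lceil(d+1-|\beta|)/\rho\rceil,\qquad L=\sum_\beta n_\beta.$$

Let $\mathcal P^+$ be the span of the monomials $a^ib^\beta$ with $0\le i<\rho n_\beta$. Then $\mathcal P_{\le d}\subset\mathcal P^+\subset\mathcal P_{\le d+\rho}$, and $\dim\mathcal P^+=\rho L=N+O(N/d)$.

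Near each zero $s_\nu$ of $p^*$, use $\tau=p^*(s)$ as a local coordinate. Write $[\tau^t]_\nu$ for the $t$-th Taylor coefficient there. Define

$$\Delta_d=\det\bigl([\tau^t]_\nu\,Z^da^ib^\beta\bigr).$$

The rows are $(\nu,t)$ with $1\le\nu\le\rho$ and $0\le t<L$. The columns are the monomials of $\mathcal P^+$. Let $\mathcal D=\{\lceil e^{\sqrt n}\rceil:n\ge1\}$.

**Lemma 11.** *For almost all weights and all large $d\in\mathcal D$,*

$$\log|\Delta_d|\ge-\tfrac12\kappa N^2\log d-CN^2\log\log d.\tag{5}$$

*Proof.* **(i) Make the determinant a polynomial.** For each site choose a *marked* key $l_j$ with $p^*\in\mathcal S_{l_j}$. Write

$$p_{l_j}=\log x_{l_j}+\eta_jp^*+\tilde p_{l_j},\qquad p_l=\log x_l+\tilde p_l\quad\text{for unmarked }l.$$

Here $\tilde p_{l_j}$ lies in a fixed complement of $\operatorname{span}(1,p^*)$, and the other $\tilde p_l$ lie in fixed complements of the constants. Put $u_l=x_lv_l$. This change of variables is a diffeomorphism. By Fubini's theorem, it suffices to fix all $\tilde p_l$ and prove (5) for almost every $\theta=(x,u,\eta)\in\mathbb R^M$ with all $x_l>0$.

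The functions $Z$ and $Zb_j$ are polynomials of bounded degree in $(x,u)$. They depend on $\eta$ only through factors $e^{\eta_j\tau}$. Since

$$Z^da^ib^\beta=a^iZ^{d-|\beta|}\prod_j(Zb_j)^{\beta_j},$$

each entry in row $(\nu,t)$ is a polynomial in $\theta$ of degree at most $Cd+t$. Thus $\Delta_d$ is a real polynomial of degree at most $CN^2$. We may evaluate it at any complex $\theta$.

**(ii) Remove the denominators.** In each head, set $x_l=1$ for one unmarked key and $x_l=0$ for all other keys. Set $u_l=1$ on marked keys and $u_l=0$ elsewhere. Then $Z=e^{\phi_0}$ and $Zb_j=e^{\phi_j+\eta_j\tau}$ for fixed real-analytic functions $\phi_0,\dots,\phi_m$.

Put $\eta=\zeta\lambda$, with $\zeta\in\mathbb C$ and $|\lambda_1|=\dots=|\lambda_m|=1$. Let $\mu_\beta=\sum_j\beta_j\lambda_j$. The column functions become

$$a^iU_\beta\,e^{\zeta\mu_\beta\tau},$$

where $U_\beta$ does not depend on $\eta$ and $U_\beta(s_\nu)\ge e^{-Cd}$.

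**(iii) Find the leading coefficient in $\zeta$.** For fixed $\beta$, let $W_\beta$ be the determinant of the entries $[\tau^t]_\nu\,a^iU_\beta$ with $t<n_\beta$ and $i<\rho n_\beta$. Multiplication by $U_\beta$ acts triangularly on Taylor coefficients. So does the change of coordinate from $a-a(s_\nu)$ to $\tau$. By (F5) and (L2),

$$|W_\beta|=\prod_\nu U_\beta(s_\nu)^{n_\beta}\Bigl|\frac{da}{d\tau}(s_\nu)\Bigr|^{\binom{n_\beta}2}\prod_{\nu<\nu'}|a(s_\nu)-a(s_{\nu'})|^{n_\beta^2}\ge e^{-Cd^2}.$$

There are $O(d^{k-1})$ indices $\beta$, so $\prod_\beta|W_\beta|\ge e^{-CN^2}$.

Since $W_\beta\ne0$, the span of the functions $a^iU_\beta$ has a basis $g_{\beta,\nu,i}$, with $1\le\nu\le\rho$ and $0\le i<n_\beta$, of the following form. It equals $\tau^i+O(\tau^{n_\beta})$ at $s_\nu$, and $O(\tau^{n_\beta})$ at the other nodes. Passing to these bases divides the determinant by $\pm\prod_\beta W_\beta$.

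Now multiply row $(\nu',t)$ by $\zeta^{-t}$ and column $(\beta,\nu,i)$ by $\zeta^i$. The entry becomes

$$[\tau^t]_{\nu'}\ \zeta^i g_{\beta,\nu,i}(\tau/\zeta)\,e^{\mu_\beta\tau}.$$

Let $\zeta\to\infty$. Because $i<n_\beta$, this entry tends to $[\tau^t]\,\tau^ie^{\mu_\beta\tau}$ if $\nu'=\nu$, and to zero otherwise. The limiting matrix has $\rho$ identical diagonal blocks. By (F5), the determinant $V$ of one block satisfies

$$|V|=\frac{\prod_\beta\prod_{i<n_\beta}i!}{\prod_{t<L}t!}\prod_{\{\beta,\beta'\}}|\mu_\beta-\mu_{\beta'}|^{n_\beta n_{\beta'}}.\tag{6}$$

If $V\neq0$, the leading coefficient of $\Delta_d$ as a polynomial in $\zeta$ is therefore $\pm V^\rho\prod_\beta W_\beta$.

**(iv) Choose $\lambda$.** By Jensen's formula, the mean of $\log|\mu_\beta-\mu_{\beta'}|$ over the torus is at least $\log\|\beta-\beta'\|_\infty$. Moreover,

$$\sum_{\{\beta,\beta'\}}n_\beta n_{\beta'}\log\frac d{\|\beta-\beta'\|_\infty}\le Cd^{m+2}\sum_{n=1}^dn^{m-1}\log\frac dn\le CN^2.\tag{7}$$

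We also have $\sum_{\{\beta,\beta'\}}n_\beta n_{\beta'}=\frac12L^2-O(dL)$ and

$$\log\prod_{t<L}t!\le\tfrac12L^2\log L\le\tfrac k2L^2\log d+CN^2.$$

Averaging the logarithm of (6) now shows that some $\lambda$ has

$$\log|V|\ge-\tfrac{k-1}2L^2\log d-CN^2.$$

By Cauchy's inequality, $|\Delta_d|$ is at least the modulus of its leading coefficient somewhere on $|\zeta|=1$. Using $\rho L=N+O(N/d)$, we obtain

$$\log|\Delta_d(\theta)|\ge-\tfrac12\kappa N^2\log d-CN^2\tag{8}$$

at a point $\theta$ of a bounded subset of $\mathbb C^M$ that does not depend on $d$.

**(v) Pass to almost all real weights.** Fix a closed cube $K$ in the region where all $x_l>0$. By (F1) and the degree bound, (8) holds at some point of $K$, with a larger $C$. By (F4), (5) then holds on $K$ outside a set of measure at most $(\log d)^{-4}|K|$. These measures are summable over $d\in\mathcal D$. Apply the Borel–Cantelli lemma, and cover the region by countably many cubes. $\square$

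### B.3 From the determinant to the product of singular values

Put $\varepsilon_d=\exp(-N\log^2d)$.

**Lemma 12.** *For all large $d$,*

$$\sum_{j=1}^N\log(\sigma_j+\varepsilon_d)\ge\log|\Delta_d|-CN^2\log\log d.$$

*Proof.* Let $h\in\mathcal P^+$ and $F=Z^d\,h\circ\gamma$. There is a fixed $\varrho\in(0,1)$ with two properties at every node. The range $-\varrho\le\tau\le\varrho$ corresponds to a subinterval of $I$. On $|\tau|\le3\varrho$, the function $F$ is holomorphic and bounded by $e^{Cd}\|h\|$.

Let $n=\lceil N\log^2d\rceil\ge L$, and let $F_n$ be the Taylor polynomial of $F$ of degree less than $n$ at one node. On $[-\varrho,\varrho]$ we have $|F-F_n|\le e^{Cd}\varepsilon_d\|h\|$. By (F2),

$$\sup_{[-\varrho,\varrho]}|F_n|\le e^{Cd}\bigl(\|Th\|+\varepsilon_d\|h\|\bigr).$$

By (F1), passing to the circle $|\tau|=\varrho L/n$ costs a factor of at most $e^L$. For $t<L$, Cauchy's inequality gives

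$$|[\tau^t]_\nu F|\le\Bigl(\frac{en}{\varrho L}\Bigr)^Le^{Cd}\bigl(\|Th\|+\varepsilon_d\|h\|\bigr).$$

Let $G$ be the matrix whose determinant is $\Delta_d$. Since $n/L\le C\log^2d$, we have shown

$$\|Gh\|\le e^{CN\log\log d}\bigl(\|Th\|+\varepsilon_d\|h\|\bigr).$$

Let $\sigma_j^+$ be the singular values of $T$ on $\mathcal P^+$. By the min–max principle, the $j$-th singular value of $G$ is at most $e^{CN\log\log d}(\sigma_j^++\varepsilon_d)$. The first $\rho L-N$ of the $\sigma_j^+$ are at most $e^{Cd}$. For the others, interlacing gives $\sigma^+_{j+\rho L-N}\le\sigma_j$. Multiplying these bounds proves the lemma. $\square$

### B.4 One unusually small polynomial would give too many

**Lemma 13.** *Suppose that the bound of Lemma 10 holds and that, for all large $d\in\mathcal D$,*

$$\sum_{j=1}^N\log(\sigma_j+\varepsilon_d)\ge-\tfrac12\kappa N^2\log d-CN^2\log\log d.\tag{9}$$

*Then $\log\sigma_j\ge-\kappa j\log d-C\delta_dN\log d$ for all large $d$ and all $j\le N$.*

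*Proof.* Write $\delta=\delta_d$. Consecutive elements of $\mathcal D$ near $d$ have ratio $1+O(1/\log d)$. We can therefore choose $d'\in\mathcal D$ with $(1+\delta)d\le d'\le(1+2\delta)d$. Primes denote quantities at degree $d'$, so $N'=N+O(\delta N)$. Put

$$X_i=-\log(\sigma_i'+\varepsilon_{d'})-\kappa i\log d'\qquad(1\le i\le N').$$

Lemma 10 gives $X_i\ge-CN$, and (9) gives $\sum_iX_i\le CN^2\log\log d$. Hence

$$\sum_{i\in\mathcal I}X_i\le CN^2\log\log d\qquad\text{for every index set }\mathcal I.\tag{10}$$

Fix $j\le N$ and let $n=\dim\mathcal P_{\le d'-d}$. Then $\delta^kN/C\le n\le C\delta N$. The inequality $\|Tf\|\le e^{Cd}\sigma_j\|f\|$ holds on two subspaces of $\mathcal P_{\le d'}$. The first is spanned by the last $N-j+1$ right singular vectors at degree $d$. The second is $h\,\mathcal P_{\le d'-d}$, where $h$ is one of those vectors. For the second, (F3) gives

$$\|T(hg)\|\le e^{Cd}\|g\|\,\|Th\|\le e^{Cd}\sigma_j\|g\|\,\|h\|\le e^{C'd}\sigma_j\|hg\|.$$

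The last $n^*=\max(n,N-j+1)$ singular values at degree $d'$ are therefore at most $e^{Cd}\sigma_j$. Let $\mathcal I$ index the first $n$ of these. Each $i\in\mathcal I$ satisfies

$$i\le N'-n^*+n\le j+C\delta N.$$

Put $Y=-\log(e^{Cd}\sigma_j+\varepsilon_{d'})$. For $i\in\mathcal I$ we have $X_i\ge Y-\kappa j\log d-C\delta N\log d$. Inserting this in (10) and dividing by $n$ gives

$$Y\le\kappa j\log d+C\delta N\log d+C\delta^{-k}N\log\log d.$$

The two error terms have the same size, by the choice of $\delta$. The right side is $O(N\log d)$, so $e^{-Y}\ge2\varepsilon_{d'}$ for large $d$. Thus $e^{Cd}\sigma_j\ge\frac12e^{-Y}$, which proves the claim. $\square$

Lemmas 11 and 12 give (9) for almost all weights. Lemma 13 and (3) then prove Theorem 4(ii). Taking $j=N\sim d^k/k!$ gives the formula for $\Lambda_d$. $\square$

### B.5 The remaining statements

**Proposition 3.** Let $\mathcal U$ be the space of affine functions of $\hat y$, restricted to $I$. It has dimension at most $q+2$. For almost all query weights, the components of each query span $\mathcal U$. For almost all output weights, each head has a nonzero projection on its site's chart direction. Fix such query and output weights.

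The remaining weights now map linearly onto a product of score and value spaces. A cached key has score space $\mathcal U$ and constant values. The token's own key has value space $\mathcal U$, and its score space is the span of products of two elements of $\mathcal U$. Linear surjections pull null sets back to null sets, so Fubini's theorem gives the last assertion of the proposition.

We next check (L1). Without normalisation, take $s=\alpha$. Elements of $\mathcal U$ have degree at most 1, and their products have degree at most 2.

With normalisation, put $\omega_c(\alpha)=\sqrt{\|y_0+\alpha y_c\|^2+\epsilon}$. By linear independence, $\mathcal U$ consists of the functions equal on sweep $c$ to

$$\xi+\frac{\xi_0+\xi_c\alpha}{\omega_c(\alpha)},\qquad \xi,\xi_0,\dots,\xi_q\in\mathbb R.$$

After an affine change from $\alpha$ to $\tilde\alpha$, the function $\omega_c$ is a constant multiple of $\sqrt{1+\tilde\alpha^2}$. Substitute $\tilde\alpha=2s/(1-s^2)$ with $|s|<1$. Every element of $\mathcal U$ becomes a polynomial of degree at most 2 divided by $1+s^2$. So $\rho_c=2$, or $\rho_c=4$ when products occur.

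It remains to check (L2). Without normalisation, take $p^*=1-\xi_c\alpha$ with $\xi_c$ large, which has one simple zero on each sweep. With normalisation, take

$$p^*=1-\frac{\xi_0+\xi_c\alpha}{\omega_c(\alpha)},$$

with $\xi_0$ slightly above the common value $\omega_c(0)$ and $\xi_c$ near $\omega_c'(0)$. Since $\omega_c$ is strictly convex, $p^*$ has two simple zeros near $0$ on each sweep.

In both cases the zeros are nonzero, and a given $\alpha\ne0$ is a zero for only one value of $\xi_c$. Choose $\xi_1,\dots,\xi_q$ in turn, avoiding finitely many values each time, so that the values of $a$ at the zeros are distinct. When the token attends to itself, choose a second such function in the same way and take the product. $\square$

**Theorem 5.** The lower bound is Theorem 4(i). For the upper bound, put $x=e^{ga}$. Divide the numerator and denominator of each head by the lowest power of $x$ in that denominator. Then $b=\Psi_1(x)/\Psi_0(x)$ for polynomials $\Psi_0,\Psi_1$, where $\Psi_0$ has nonnegative coefficients and $c_0=\Psi_0(0)>0$.

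Translating the chart does not change the profile, so we may assume $\Psi_1(0)=0$. Since $b$ is nonconstant, $\Psi_1=c_1x^n+O(x^{n+1})$ with $n\ge1$ and $c_1\ne0$. Define

$$D(x)=\det\Bigl([\tau^t]\ \tau^i\,\Psi_1(xe^{g\tau})^\beta\,\Psi_0(xe^{g\tau})^{d-\beta}\Bigr),$$

with rows $0\le t<N$ and columns $i+\beta\le d$. This is a polynomial in $x$ of degree at most $CdN$. Its column functions equal

$$x^{n\beta}\bigl(c_1^\beta c_0^{d-\beta}\tau^ie^{ng\beta\tau}+O(x)\bigr).$$

Its lowest nonzero coefficient therefore has modulus at least $e^{-CdN}|V|$, where $V$ is given by (6) with $\mu_\beta=ng\beta$ and $L=N$. By (7) and the two estimates that follow it,

$$\log|V|\ge-\tfrac12N^2\log d-CN^2.$$

By Cauchy's inequality and (F1), some $s_1$ in the middle half of $I$ has $|D(e^{gs_1})|\ge e^{-CdN}|V|$.

Replacing $\tau^i$ by $(s_1+\tau)^i$ does not change the determinant. Thus $D(e^{gs_1})$ is the determinant $\Delta_d$ for the single node $s_1$, with $\tau=a-s_1$ and $Z=\Psi_0(e^{ga})$. The proof of Lemma 12 applies to these choices, with constants uniform over the middle half of $I$. Hence (9) holds with $\kappa=1$ for every large $d$. Lemma 13 and (3) finish the proof. $\square$

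**Corollary 6.** Take $I=[-1,1]$, $a=s$, $b=f$ and $Z=1$. Let $p^*$ be a polynomial of degree $\rho$ with $\rho$ simple zeros in $(-1,1)$.

The proof of Lemma 10 applies with $\chi=1$ and $\psi=s^\rho$. The region in (4) then contains the unit disc, so taking $j=N$ gives the lower bound. Here we use that the supremum of $P$ on the bidisc lies between $\|P\|$ and $\sqrt N\|P\|$.

In Lemma 11, mark the first term and use the variables $(v_1,\dots,v_n,\eta)$, fixing the rest of the exponents. The determinant is again a polynomial of degree at most $CN^2$. In step (ii), set $v_1=1$ and all other $v_l=0$. The remaining steps and Lemmas 12 and 13 are unchanged. They give $-\log\sigma_N\le(1+o(1))N\log d/\rho$ for almost all coefficients. The supremum of $|P(z,f(z))|$ on the disc is at least $\|TP\|/C\ge\sigma_N\|P\|/C$, which gives the upper bound. $\square$

**Corollary 9.** The multiples of $(a-a_0)(b-b_0)$ form a subspace of $\mathcal P_{\le d}$ of codimension $2d+1$, and $T_Ch=h$ on this subspace. It meets the span of the eigenvectors belonging to the $2d+2$ largest ratios in a nonzero vector. Hence $\Theta_d\ge r_{N-2d-1}$.

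In the other direction, $\|T_Ch\|\le e^{Cd}\|h\|$, so (2) gives $\Theta_d\le e^{Cd}\Lambda_d$. Both claims now follow from Theorem 4, with $\kappa=1/\rho$ and $N=\frac12d^2+O(d)$. $\square$
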